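# Learning Hidden Markov Dynamics from Non-sequence Data with Fewer Observations than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Schneider showed that a hidden Markov model can be learned from $N$ unordered sets of $n$ observations in $\mathbb R^m$. For a well-conditioned model, their guarantee needs order $m^4/(\eta\epsilon^2)$ sets to estimate the transition matrix to accuracy $\epsilon$ with failure probability $\eta$. They left open the role of the set size.

We give a polynomial-time algorithm that needs only
$$O\!\left(\Big(\frac1{\epsilon^2}+\frac m{n^2}+\frac{(m/\epsilon)^{2/3}}{n}\Big)\log\frac2\eta\right)$$
sets, and we prove that all three terms are necessary over the class of models it handles. The noise may be skewed and heavy-tailed, with an unknown non-spherical covariance. With the best set size, the transition matrix takes $\Theta(\epsilon^{-2}+(m/\epsilon)^{2/3})$ observations in total, whereas the state means take $\Theta(m/\epsilon^2)$. The dynamics can therefore be learned from far fewer observations than dimensions.

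## 1 Introduction

Many dynamical systems cannot be followed over time. Measuring a cell may destroy it, so an experiment yields one snapshot from each of many cells, taken at unknown stages of their evolution. The snapshots are often high-dimensional, and the experimenter must choose between running more experiments and measuring more cells in each.

Huang and Schneider [1] gave the first learning guarantee for hidden Markov models (HMMs) in this setting. Each experiment has its own Dirichlet-distributed initial distribution, and each observation is made after a geometric number of steps. Using tensor decomposition [2, 3], they recover the transition matrix $P$ and the matrix $U$ of state means. With the number of states and the conditioning fixed, their main result (Theorem 4 of [1]) requires $N\gtrsim m^4/(\eta\epsilon^2)$. It assumes spherical noise and known time and Dirichlet parameters. It uses only three observations per set, and the authors ask how $N$ trades off against $n$.

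The closest later results that we know concern admixture models without dynamics. Nguyen and Ho [4, 5] study the effects of group size and of the separation between components. In the Gaussian case [4], their bound on the error in the mixing law is of order $\sqrt{m/N}$ up to logarithms, for every $n$. Jiang [6] identifies the Dirichlet concentration from third moments and notes that the moment identities survive linear compression, in a fixed-dimension analysis. For sequential data, high-dimensional two-state models are studied in [7, 8], and [9] shows that even testing a two-state HMM needs a sample linear in the alphabet size. None of these works determines the sample complexity of $P$ from non-sequence data.

We determine its joint dependence on $m$, $n$ and $\epsilon$. The starting point is that $P$ is unchanged when the observations are mapped to a low-dimensional space. It therefore suffices to find a subspace that is *weakly correlated* with the state means. A related use of a preliminary direction appears in [10] for sequential HMMs, and [11] estimates a functional of a regression model from too few samples to learn the model. In our problem the correlation may tend to zero, and its best attainable size produces the exponent $2/3$.

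Section 2 describes the decomposition routine. Section 3 gives the model, the algorithm, and the upper and lower bounds. Section 4 draws the consequences for data collection, and Section 5 concludes. Proofs are in the appendices.

## 2 Tensor Decomposition

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$-th largest singular value, and $A_a$ for the $a$-th column of $A$. Third-order tensors are viewed as trilinear forms. There are $k\ge2$ states, and $d:=k-1$.

One number $K\ge k$ will bound all conditioning quantities. Outside the lower bounds, $C$ denotes a quantity $K^c$, where $c$ is an absolute constant that may change between occurrences. In particular, $C$ never depends on $m,n,N,\epsilon$ or $\eta$.

Let $\pi$ be a probability vector, and let $p_1,\dots,p_k\in\mathbb R^d$ satisfy $\sum_a\pi_ap_a=0$. We wish to recover the weights and points from
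$$\Gamma=\sum_a\pi_ap_a^{\otimes2},\qquad \Theta=\sum_a\pi_ap_a^{\otimes3}.$$

**Condition 1.** $\pi_a\ge1/K$ and $|\pi_a-\pi_b|\ge1/K$ for all $a\ne b$.

Put $\tilde p_a=(1,p_a)\in\mathbb R^k$. The entries of $M_j=\sum_a\pi_a\tilde p_a^{\otimes j}$, for $j=2,3$, are $0$, $1$, or entries of $\Gamma$ and $\Theta$. The routine $\mathrm{Decompose}(\Gamma,\Theta)$ has three steps.

1. Whiten as in [2], forming $\mathcal T=M_3(M_2^{-1/2},M_2^{-1/2},M_2^{-1/2})$.
2. Diagonalize the matrix $G_{ij}=\sum_{l,l'}\mathcal T_{ill'}\mathcal T_{jll'}$.
3. For each eigenpair $(\lambda,o)$, in increasing order of $\lambda$, return the weight $1/\lambda$ and the vector $M_2^{1/2}o$ rescaled to have first coordinate $1$.

**Lemma 1.** *Suppose Condition 1 holds and the eigenvalues of $\Gamma$ lie in $[1/K,K]$. Given a symmetric estimate of $\Gamma$ and an estimate of $\Theta$, with Frobenius errors at most $\delta\le1/C$, Decompose returns every $(\pi_a,\tilde p_a)$ within $C\delta$, in decreasing order of weight.*

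The proof is in Appendix A.

## 3 Learning from Non-sequence Data

### 3.1 Generative Process and Moments

Let $P$ be an ergodic, column-stochastic $k\times k$ matrix with stationary distribution $\pi$, and let $U\in\mathbb R^{m\times k}$. We observe $N$ independent sets of size $n\ge3$, each generated as follows.

- Draw a probability vector $\pi^{(0)}$ from a fixed law whose moments up to order three are those of $\mathrm{Dirichlet}(\alpha_0\pi)$.
- Independently for $i=1,\dots,n$:
  - draw a time $t_i\sim\mathrm{Geometric}(r)$ on $\{1,2,\dots\}$ and an initial state $s_i\sim\pi^{(0)}$;
  - run the chain for $t_i$ steps from $s_i$, reaching a state $h_i$;
  - output $x_i=U_{h_i}+\xi_i$.

The noise vectors $\xi_i$ are i.i.d., have mean zero, and are independent of everything else. Given $\pi^{(0)}$, the hidden states are i.i.d. with law $\theta=T\pi^{(0)}$, where
$$T=rP(I-(1-r)P)^{-1},\qquad P=\psi_r(T):=(rI+(1-r)T)^{-1}T. \tag{1}$$

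Let $\mu=U\pi$ and $\bar U=U-\mu\mathbf 1^\top$. The class $\mathcal M(K)$ consists of the models satisfying Condition 1 and the following assumptions.

- **(A.1)** $r\ge1/K$, $\;0<\alpha_0\le K$, and $\sigma_k(P)\ge1/K$.
- **(A.2)** $1/K\le\sigma_d(\bar U)\le\sigma_1(\bar U)\le K$.
- **(A.3)** $\mathbb E\langle f,\xi_i\rangle^4\le K^4$ for every unit vector $f$.

The process of [1] has an exact Dirichlet law, $U$ of rank $k$, and spherical noise. Condition 1, (A.1) and (A.2) quantify non-degeneracy assumptions also made there. Assumption (A.3) replaces sphericity, together with the vanishing third moments and the sixth-moment bounds used in the proofs of [1]. It holds, for example, for Gaussian noise of bounded covariance and for independent coordinates with bounded fourth moments.

Let $Q\in\mathbb R^{m\times d}$ be an orthonormal basis of the range of $\bar U$. Take any $\Phi\in\mathbb R^{d\times m}$ with $\Phi Q$ invertible, and define
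$$v_a=\Phi(U_a-\mu),\qquad w_b=\sum_aT_{ab}v_a .$$
Both families have $\pi$-mean zero. Denote their second and third moments under $\pi$ by $(\Gamma,\Theta)$ and $(\Gamma',\Theta')$, respectively.

Form three disjoint blocks of size $\lfloor n/3\rfloor$ in each set. Let $y_1,y_2,y_3$ be the block averages of $\Phi(x_i-\mu)$, and let $Y$ be the average of $(\Phi(x_i-\mu))^{\otimes2}$ over the first block. We use the moments
$$C_2=\mathbb E[y_1\otimes y_2],\qquad C_3=\mathbb E[y_1\otimes y_2\otimes y_3],\qquad H=\mathbb E[Y\otimes y_2].$$

To interpret $H$, identify $f\in\mathbb R^d$ with the function $f(a)=\langle f,v_a\rangle$. This is a bijection onto the functions of the state with $\pi$-mean zero. Let $f*g$ be the vector representing the centered product $f(a)g(a)-f^\top\Gamma g$, and let $L_f$ be the linear map $g\mapsto f*g$. For uniform weights this is a known nonassociative algebra [12].

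**Theorem 1.** *The following identities hold:*
$$\Gamma'=(\alpha_0+1)C_2,\qquad \Theta'=\tfrac12(\alpha_0+1)(\alpha_0+2)C_3, \tag{2}$$
$$f*g=C_2^{-1}H(f,g,\cdot),\qquad \Theta(f,g,l)=(f*g)^\top\Gamma l, \tag{3}$$
$$(k-2)\,f^\top\Gamma g=\operatorname{tr}(L_fL_g)-\operatorname{tr}L_{f*g}. \tag{4}$$
*If $k=2$, so that vectors are scalars, then*
$$\Gamma=\pi_1\pi_2\,(1*1)^2/(\pi_1-\pi_2)^2. \tag{5}$$

The proof is in Appendix B. Identity (2) is the centered form of the Dirichlet identities in [1, 3]. The other identities recover the compressed state means without estimating the noise covariance and *without cubing any single observation*. This matters because compression will amplify the noise.

### 3.2 Algorithm and Sample Complexity

For a pair of sets, let $\Delta$ be the difference of their first-block averages of the raw observations. Define $\Delta'$ in the same way from the second blocks. Algorithm 1 builds $\Phi$ from these differences. Correlating two parts of a batch is used for subspace estimation in [13], and recursive halving of the dimension is used for robust estimation in [14].

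---

**Algorithm 1** Learning an HMM from non-sequence data by compression

**Input:** $N$ sets and $k,r,\alpha_0,K$. Let $\gamma=K^{-c}$ for a large absolute constant $c$. Put $L=\lfloor\log_2\gamma N\rfloor$ and $D_j=d-1+2^{L-j}$. Each batch in Steps 1–4 consists of fresh sets.

1. *Span.* Take $D_0$ pairs. Let $W_0\in\mathbb R^{D_0\times m}$ have as its nonzero rows an orthonormal basis of the span of their vectors $\Delta$.
2. *Halve.* For $j=1,\dots,L$, average $(W_{j-1}\Delta)(W_{j-1}\Delta')^\top$ over $\lfloor N/(40j^2)\rfloor$ pairs. Let the rows of $O_j$ be the top $D_j$ left singular vectors, and set $W_j=O_jW_{j-1}$.
3. *Whiten.* Average $(W_L\Delta)(W_L\Delta')^\top$ over $\lfloor N/40\rfloor$ pairs, and call its symmetric part $\Omega$. Set $\Phi=\Omega^{-1/2}W_L$.
4. *Estimate moments.* Let $\hat\mu$ be the average observation in $\lfloor N/4\rfloor$ sets. Take $\lfloor N/4\rfloor$ further pairs, center at $\hat\mu$ in place of $\mu$, and mark the second set of each pair by $\circ$. Obtain $\hat C_2,\hat C_3,\hat H$ by averaging
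$$y_1\otimes y_2,\qquad y_1\otimes y_2\otimes y_3,\qquad \tfrac12(Y-Y^\circ)\otimes(y_2-y_2^\circ).$$
5. *Decompose.* Estimate $(\pi_b,\tilde w_b)$ by (2) and Decompose. Then estimate $\tilde v_a$ by (3)–(5) and Decompose. Symmetrize the estimates of $C_2$ and $\Gamma$ before use.
6. *Recover.* Let $\hat T$ be the plug-in estimate of $[\tilde v_1\cdots\tilde v_k]^{-1}[\tilde w_1\cdots\tilde w_k]$, and set $\hat P=\psi_r(\hat T)$. Let $\hat J$ average $\frac12\Delta(\Phi\Delta')^\top$ over the pairs of Step 4, and set $\hat U_a=\hat\mu+\hat J\hat C_2^{-1}\hat v_a$.

If an operation is undefined, return arbitrary estimates.

---

**Theorem 2.** *For a model in $\mathcal M(K)$, suppose $N\ge C(1+m/n^2)$. With probability at least $0.97$, all singular values of $\Phi Q$ lie in $[1/C,C]$, and*
$$\|\Phi\|^2\le C\Big(1+\frac m{Nn}\Big).$$

The proof is in Appendix C and uses only second moments of the noise. When $Nn\ll m$, the row space of $\Phi$ may be almost orthogonal to the state means. The compressed data nevertheless follow an HMM with exactly the same $P$, with noise variance of order at most $m/(Nn)$. A statistic quadratic in this noise, averaged over $Nn$ observations, has error of order $m/(Nn)^{3/2}$.

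To reach confidence $1-\eta$ we use the standard metric median [15]. Run Algorithm 1 on $\lceil4\log(2/\eta)\rceil$ disjoint groups of sets of equal size. Among the resulting estimates of $P$, select the one at which the smallest ball containing more than half of them is centered. Do the same for $U$. Define
$$N_\star(m,n,\epsilon):=\frac1{\epsilon^2}+\frac m{n^2}+\frac{(m/\epsilon)^{2/3}}n .$$

**Theorem 3 (main upper bound).** *Consider a model in $\mathcal M(K)$, with states labeled by decreasing $\pi_a$. Let $n\ge3$ and $\epsilon,\eta\in(0,1)$. The procedure above runs in polynomial time and has the following guarantees.*

*(a) If $N\ge C\,N_\star(m,n,\epsilon)\log(2/\eta)$, then $\Pr(\|\hat P-P\|\le\epsilon)\ge1-\eta$.*

*(b) If $N\ge C(1+m/n)\,\epsilon^{-2}\log(2/\eta)$, then $\Pr(\|\hat U-U\|\le\epsilon)\ge1-\eta$.*

*(c) Both bounds can be attained without knowing $\alpha_0$ if $k\ge3$ and $\alpha_0\ge1/K$. They can be attained without knowing $r$ if some unknown pair $(a,b)$ has $P_{ab}=0$ and $(P^2)_{ab}\ge1/K$. If both conditions hold, neither parameter is needed.*

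The proof is in Appendix D. Already at $n=3$, part (a) replaces $m^4/(\eta\epsilon^2)$ by $(m+\epsilon^{-2})\log(2/\eta)$.

Part (c) gives a finite-sample version of the identification of $r$ in Theorem 2 of [1], for which that paper offers a heuristic estimator. Every ergodic $P$ with a zero entry meets its condition for some $K$. Otherwise every power of $P$ would vanish wherever $P$ does.

### 3.3 Lower Bounds

Let $\mathcal G(K)\subset\mathcal M(K)$ be the subclass with an exact Dirichlet law, $U$ of rank $k$, and $\mathcal N(0,I)$ noise. These models satisfy every assumption of [1]. An estimator is *$\epsilon$-accurate* on a class if, for each model in it, its spectral-norm error up to relabeling is at most $\epsilon$ with probability at least $3/4$.

**Theorem 4 (main lower bound).** *Fix $k\ge2$, $r\in(0,1]$ and $\alpha_0>0$, known to the estimator. There are $K,c,\epsilon_0>0$, depending only on these parameters, such that the following hold for all $m\ge k$, $n\ge3$ and $\epsilon\le\epsilon_0$.*

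*(a) An $\epsilon$-accurate estimator of $P$ on $\mathcal G(K)$ needs*
$$N\ge c\Big(\frac1{n\epsilon^2}+\frac m{n^2}+\frac{(m/\epsilon)^{2/3}}n\Big).$$

*(b) An $\epsilon$-accurate estimator of $P$ on $\mathcal M(K)$ needs $N\ge cN_\star(m,n,\epsilon)$. If $\alpha_0>2$, the same holds on $\mathcal G(K)$.*

*(c) If $m>k$, an $\epsilon$-accurate estimator of $U$ on $\mathcal G(K)$ needs $Nn\ge cm/\epsilon^2$.*

The proof is in Appendix E. It shows that $Nn\gtrsim(m/\epsilon)^{2/3}$ is necessary even if the initial state of every observation is revealed.

## 4 More Sets or Larger Sets?

Fix $k,r,\alpha_0,K$ as in Theorem 4. By Theorems 3 and 4, the optimal number of sets on $\mathcal M(K)$ is $\Theta(N_\star)$, with no logarithmic gap. The corresponding number of observations is
$$nN_\star=\frac n{\epsilon^2}+\frac mn+(m/\epsilon)^{2/3}.$$

**Corollary 1.** *Let $m>k$ and $\epsilon\le\epsilon_0$. On both $\mathcal M(K)$ and $\mathcal G(K)$, and for every $\alpha_0>0$, the least total number of observations needed for $\epsilon$-accuracy has the following order.*

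| Target | Set size | Total observations |
|---|---|---|
| $P$ | any fixed $n\ge3$ | $\epsilon^{-2}+m$ |
| $P$ | best $n$ | $\epsilon^{-2}+(m/\epsilon)^{2/3}$ |
| $U$ | best $n$ | $m/\epsilon^2$ |

*Proof.* The lower bounds are Theorem 4(a) and (c). The first upper bound follows from $(m/\epsilon)^{2/3}\le m+\epsilon^{-2}$, and the third from Theorem 3(b) with $n=3$. For the second, take $n=3$ if $m\epsilon^2\le1$. Otherwise take any $n\ge3$ with
$$(m\epsilon^2)^{1/3}\lesssim n\lesssim(m\epsilon^2)^{2/3}. \tag{6}$$
Then both $n/\epsilon^2$ and $m/n$ are $O((m/\epsilon)^{2/3})$. ∎

So triples are an optimal design when $m\lesssim\epsilon^{-2}$. In higher dimensions the sets must grow, and every size in the range (6) is optimal up to constants.

## 5 Conclusions

We have determined how many unordered sets are needed to learn hidden Markov dynamics, as a function of dimension, set size and accuracy. At fixed accuracy, order $m^{2/3}$ observations are necessary and sufficient, although the state means need order $m$.

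Our bounds are polynomial in $K$, but we have not optimized the exponent and claim no improvement in the conditioning parameters. Also, on the exact Dirichlet subclass with $\alpha_0\le2$ and growing $n$, we do not claim that the term $\epsilon^{-2}$ in $N_\star$ is necessary. This does not affect the other two terms or Corollary 1.

## A Proof of Lemma 1

We have $M_2=\operatorname{diag}(1,\Gamma)$. The $k$ vectors $o_a=\sqrt{\pi_a}M_2^{-1/2}\tilde p_a$ satisfy $\sum_ao_ao_a^\top=I_k$, so they are orthonormal. Hence
$$\mathcal T=\sum_a\pi_a^{-1/2}o_a^{\otimes3},\qquad G=\sum_a\pi_a^{-1}o_ao_a^\top .$$
The eigenvalues of $G$ lie in $[1,K]$ and are separated by at least $1/K$.

All the tensors involved have norm at most $C$. The maps $M\mapsto M^{\pm1/2}$ are $C$-Lipschitz on symmetric matrices with spectrum in $[1/(2K),2K]$. The estimate of $G$ therefore has error at most $C\delta$. By the Weyl and Davis–Kahan inequalities, so do its ordered eigenvalues and, up to sign, its unit eigenvectors.

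Finally, $M_2^{1/2}o_a=\sqrt{\pi_a}\,\tilde p_a$ has first coordinate at least $K^{-1/2}$. Rescaling removes the sign and multiplies the error by at most $C$. ∎

## B Tensor Structure in Low-order Moments

We prove Theorem 1. Given $\pi^{(0)}$, the blocks are independent, and each $y_j$ has mean $\sum_b\pi^{(0)}_bw_b$. In the Dirichlet moment formulas, every term containing the factor $\sum_b\pi_bw_b=0$ vanishes. The remaining terms give (2).

Let $\Sigma=\operatorname{Cov}(\Phi\xi_i)$. Then
$$\mathbb E[f^\top Yg\mid\pi^{(0)}]=\sum_a\theta_af(a)g(a)+f^\top\Sigma g=\Big\langle f*g,\sum_a\theta_av_a\Big\rangle+f^\top(\Gamma+\Sigma)g .$$
Multiply by $\mathbb E[y_2\mid\pi^{(0)}]=\sum_a\theta_av_a$, which has mean zero, and take expectations. This gives $H(f,g,\cdot)=C_2(f*g)$. Since $l(\cdot)$ has $\pi$-mean zero,
$$\sum_a\pi_af(a)g(a)l(a)=\sum_a\pi_a(f*g)(a)\,l(a),$$
which completes (3).

Both $f*(g*l)+(g^\top\Gamma l)f$ and $(f*g)*l+(f^\top\Gamma g)l$ represent the centered version of the function $f(a)g(a)l(a)$. Therefore
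$$L_fL_g-L_{f*g}=(f^\top\Gamma g)I_d-fg^\top\Gamma .$$
Taking traces gives (4).

For $k=2$, write $v_1=\pi_2\kappa$ and $v_2=-\pi_1\kappa$. Since $v_a^2=(v_1+v_2)v_a-v_1v_2$, we get $1*1=(\pi_2-\pi_1)\kappa$. Together with $\Gamma=\pi_1\pi_2\kappa^2$, this gives (5). ∎

## C Proof of Theorem 2

Separating state means from noise, write
$$\Delta=Qz+\nu,\qquad \Delta'=Qz'+\nu' .$$
The three objects $(z,z')$, $\nu$ and $\nu'$ are independent and centered. Also $\|z\|,\|z'\|\le2K$, and $\nu,\nu'$ have covariance at most $(C/n)I$. By (1), $\sigma_k(T)\ge r\sigma_k(P)/(1+\sqrt k)\ge1/C$. Hence
$$S:=\mathbb E[zz'^\top]=\frac2{\alpha_0+1}Q^\top\bar UT\operatorname{diag}(\pi)T^\top\bar U^\top Q$$
is symmetric with spectrum in $[1/C,C]$.

Until $\gamma$ is fixed in C.3, no constant depends on it. Since $D_0>\gamma N/2$, the hypothesis on $N$, with its constant chosen after $\gamma$, ensures that $D_0\ge C$ and $D_0\ge m/n^2$.

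### C.1 The span retains a weak signal

Let $B=D_0^{-1}\sum\Delta z'^\top S^{-1}$, summed over the pairs of Step 1. This matrix is not observed, but its columns lie in the row space of $W_0$. By independence of the pairs,
$$\mathbb E\|Q^\top B-I\|_F^2\le\frac C{D_0},\qquad \mathbb E\|B\|_F^2\le C\Big(1+\frac m{nD_0}\Big).$$
So with probability at least $0.99$, both $\|Q^\top B-I\|\le1/2$ and $\|B\|^2\le C(1+m/(nD_0))$. On this event, every unit vector $f$ satisfies
$$\|W_0Qf\|\ge\frac{\langle Qf,Bf\rangle}{\|Bf\|}\ge\frac1{2\|B\|}.$$
Thus, for a fixed $C_0$ of the form $K^c$,
$$\sigma_d(W_0Q)\ge\rho:=C_0^{-1}\Big(1+\frac m{nD_0}\Big)^{-1/2}.$$
Because $D_0\ge m/n^2$, we have $1/n\le2C_0^2\rho^2$. Consequently
$$\operatorname{Cov}(\nu),\ \operatorname{Cov}(\nu')\preceq C\rho^2I. \tag{7}$$

### C.2 One halving step

**Lemma 2.** *Let $q\ge1$ be an integer. Let $W$ be a fixed matrix with $d-1+2q$ rows, $\|W\|\le1$ and $\sigma_d(WQ)\ge\rho/2$. Let $\hat C$ average $(W\Delta)(W\Delta')^\top$ over $N'$ pairs, and let the rows of $O$ be its top $d-1+q$ left singular vectors. For $\kappa\in(0,1]$,*
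$$\Pr\big(\sigma_d(OWQ)<\sigma_d(WQ)-\kappa\rho\big)\le\frac{Cq}{N'\kappa^2}.$$

*Proof.* Put $A=WQ$ and $A^\sharp=A(A^\top A)^{-1}$, so that $A^\top A^\sharp=I$ and $\|A^\sharp\|\le2/\rho$. Let $\hat S,F,F',E$ be the sample averages of
$$zz'^\top,\qquad W\nu z'^\top,\qquad W\nu'z^\top,\qquad W\nu(W\nu')^\top,$$
respectively. Then
$$\hat C=A\hat SA^\top+AF'^\top+FA^\top+E .$$
Define
$$X=\|\hat S-S\|_F+\frac{\|F\|_F+\|F'\|_F+\|EA^\sharp\|_F}\rho+\frac{\|E\|_F}{\rho^2\sqrt q}.$$
Each matrix in this expression is an average of centered i.i.d. terms. By (7), $W\nu$ and $W\nu'$ have expected squared norm at most $C\rho^2q$, and $\mathbb E\|A^{\sharp\top}W\nu'\|^2\le C$. Independence gives $\mathbb EX^2\le Cq/N'$.

Suppose $X\le1/C$. Then $\hat S$ and $\hat S+F'^\top A^\sharp$ have inverses of norm at most $C$. Write
$$\hat C=(A+F\hat S^{-1})(\hat SA^\top+F'^\top)+R,\qquad R=E-F\hat S^{-1}F'^\top .$$
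The first term has rank at most $d$, and $\|R\|_F\le C\rho^2\sqrt q\,X$. With $\Pi=I-O^\top O$, it follows that
$$\|\Pi\hat C\|=\sigma_{d+q}(\hat C)\le\sigma_q(R)\le\|R\|_F/\sqrt q\le C\rho^2X .$$
Now apply $\Pi$ to the identity
$$A(\hat S+F'^\top A^\sharp)=\hat CA^\sharp-F-EA^\sharp .$$
This gives $\|\Pi A\|\le C\rho X$. Since $\sigma_d(OA)\ge\sigma_d(A)-\|\Pi A\|$, the event in the lemma forces $X>\kappa/C$. Markov's inequality finishes the proof. ∎

### C.3 Iteration and whitening

At stage $j$, condition on the earlier batches. Apply Lemma 2 with $q=2^{L-j}$, $\kappa_j=1/(4j^2)$ and $N'\ge N/(80j^2)$. The last inequality holds when $\gamma\le1/50$.

Since $\sum_j\kappa_j<1/2$, the hypothesis $\sigma_d(W_jQ)\ge\rho/2$ persists as long as no stage fails. The total failure probability is at most
$$C\sum_{j\ge1}\frac{2^{L-j}j^6}N\le C\gamma .$$
Fix $\gamma$ so that this is at most $0.01$. Steps 1–3 then use at most $N/5$ sets, which leaves enough for Step 4.

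Now $A=W_LQ$ is square, with $\|A^{-1}\|\le2/\rho$. By (7), $A^{-1}W_L\nu$ and $A^{-1}W_L\nu'$ have covariance at most $CI$. So $S'=A^{-1}\Omega A^{-\top}$ satisfies $\mathbb E\|S'-S\|_F^2\le C/N$, and its spectrum lies in $[1/C,C]$ with probability at least $0.99$.

The identity $(\Phi Q)S'(\Phi Q)^\top=I$ then bounds the singular values of $\Phi Q$ above and below. Finally,
$$\|\Phi\|\le\|\Omega^{-1/2}\|=\|\Phi QA^{-1}\|\le C/\rho,$$
and $\rho^{-2}\le C(1+m/(Nn))$. ∎

## D Sample Complexity Analysis

We prove Theorem 3. We first analyze one run on $N\ge CN_\star$ sets. The hypothesis of part (b) also gives this, because $N_\star\le2(1+m/n)\epsilon^{-2}$. Condition on a matrix $\Phi$ satisfying Theorem 2. Since $N\ge m/n^2$, we have $\|\Phi\|^2\le Cn$.

### D.1 Concentration of empirical averages

Let $e=\Phi(\mu-\hat\mu)$. Then $\mathbb E\|e\|^2\le C(1+\|\Phi\|^2/n)/N\le C/N$. Condition on a value of $\hat\mu$ with $\|e\|\le C/\sqrt N\le1$, an event of probability at least $0.99$. The centered, compressed observations are $v_{h_i}+e+\Phi\xi_i$.

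The offset $e$ changes the expectations of $\hat C_2$ and $\hat C_3$ by at most $C\|e\|$. The expectation of $\hat H$ is the cross-covariance of $Y$ and $y_2$, namely
$$\mathbb E\Big[\sum_a\theta_a(v_a+e)^{\otimes2}\otimes\sum_b\theta_bv_b\Big].$$
This is within $C\|e\|$ of $H$ and does not involve $\Sigma$.

By (A.3), $\mathbb E\|\Phi\xi_i\|^4\le C\|\Phi\|^4$. Averaging within a block gives
$$\mathbb E\big[\|y_j\|^2\mid\theta\big]\le C,\qquad \mathbb E\big[\|Y-\Sigma\|_F^2\mid\theta\big]\le C(1+\|\Phi\|^4/n).$$
Distinct blocks are conditionally independent, and $\Sigma$ cancels in $Y-Y^\circ$. So each summand in Step 4 has expected squared norm at most $C(1+\|\Phi\|^4/n)$. With probability at least $0.99$, all three moment estimates therefore have Frobenius error at most
$$\delta:=C\Big(\frac1{\sqrt N}+\frac m{(Nn)^{3/2}}\Big). \tag{8}$$
Enlarging the constant in $N\ge CN_\star$ makes $\delta$ smaller than $\epsilon$ by any required fixed power of $K$.

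### D.2 Reconstruction accuracy

The matrices $\Gamma,\Gamma',C_2$ have spectra in $[1/C,C]$. By (2) and Lemma 1, applied with $K$ replaced by $C$, the pairs $(\pi_b,\tilde w_b)$ are recovered within $C\delta$.

Formulas (3)–(5) involve a bounded number of products and traces, the inverse of $C_2$, and a division by $k-2\ge1$ or by $(\pi_1-\pi_2)^2\ge K^{-2}$. They therefore give $\Gamma$ and $\Theta$ within $C\delta$. Lemma 1 then gives the $\tilde v_a$ within $C\delta$, in the same order as the $\tilde w_b$.

Let $\tilde V=[\tilde v_1\cdots\tilde v_k]$. Then $[\tilde w_1\cdots\tilde w_k]=\tilde VT$. Also $\|\tilde V^{-1}\|\le C$, because $\tilde V\operatorname{diag}(\pi)\tilde V^\top=\operatorname{diag}(1,\Gamma)$. Thus $\|\hat T-T\|\le C\delta$. The matrix
$$(rI+(1-r)T)^{-1}=(I-(1-r)P)/r$$
has norm at most $C$, so $\|\hat P-P\|\le C\delta\le\epsilon$.

For $U$, put $J=\mathbb E\hat J=\frac12QS(\Phi Q)^\top$. Since $C_2=\frac12(\Phi Q)S(\Phi Q)^\top$, we have $JC_2^{-1}=Q(\Phi Q)^{-1}$, and hence $U_a=\mu+JC_2^{-1}v_a$. Given $\Phi$,
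$$\mathbb E\|\hat\mu-\mu\|^2+\mathbb E\|\hat J-J\|_F^2\le C(1+m/n)/N .$$
Outside a further event of probability $0.01$, we get
$$\|\hat U-U\|\le C\delta+C\sqrt{(1+m/n)/N},$$
which is at most $\epsilon$ under the hypothesis of (b).

Each run thus succeeds with probability at least $0.9$. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\eta$. In that case the selected ball has radius at most $2\epsilon$ and contains a successful estimate, so its center has error at most $3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ proves (a) and (b). All steps are averages or matrix factorizations of polynomial size.

### D.3 Unknown $\alpha_0$

For $k\ge3$, formulas (3) and (4) yield $\pi$ and the $v_a$ without using $\alpha_0$. The orthonormality in Appendix A gives $w_a^\top\Gamma'^{-1}w_b=\mathbb 1\{a=b\}/\pi_a-1$. Cubing this, summing against $\pi_a\pi_b$, and using (2), we obtain
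$$\big\|C_3(C_2^{-1/2},C_2^{-1/2},C_2^{-1/2})\big\|_F^2=\frac{4(\alpha_0+1)}{(\alpha_0+2)^2}\Big(\sum_a\frac1{\pi_a}-3k+2\Big).$$
The last factor is at least $(k-1)(k-2)\ge2$. The first factor has derivative $-4\alpha_0/(\alpha_0+2)^3$, of magnitude at least $1/C$ on $[1/K,K]$.

Estimate the first factor by plugging in, clip it to its range over that interval, and invert. This gives $\alpha_0$ within $C\delta$, which suffices for D.2.

### D.4 Unknown $r$

Let $P(x)=\psi_x(T)$. As observed in [1], for $x\in[r,1]$,
$$P(x)=\frac rx\,P\Big(I-\big(1-\tfrac rx\big)P\Big)^{-1}$$
is a mixture of powers of $P$, and so is stochastic. Hence $(xI+(1-x)T)^{-1}=(I-(1-x)P(x))/x$ has norm at most $C$ on $[r,1]$. By perturbation, the same holds on $[r-1/C,1]$.

Let $\zeta=C\delta$ be the computable bound on $\|\hat T-T\|$ from D.2. On this larger interval, the first two derivatives of $P(x)$ have norm at most $C$, and $\|\psi_x(\hat T)-P(x)\|\le C_1\zeta$ for a fixed $C_1=K^c$. Since $P'(r)=(P^2-P)/r$, the pair $(a,b)$ in the hypothesis satisfies
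$$P(r-t)_{ab}\le-\frac t{2K}\qquad(0\le t\le1/C).$$

Scan $x=1,1-\zeta,1-2\zeta,\dots$, and stop when $\psi_x(\hat T)$ first has an entry below $-C_1\zeta$. The scan cannot stop while $x\ge r$, and it must stop once $x<r-4KC_1\zeta$. At the stopping point, $|x-r|\le C\zeta$, and so $\|\psi_x(\hat T)-P\|\le C\zeta$. This proves (c). ∎

## E Proof of Theorem 4

In this appendix, $c$, $C$ and $O(\cdot)$ depend only on $k,r,\alpha_0$. Put $M=Nn$ and $p=m-k+1$, so that $m/k\le p\le m$.

### E.1 The hard instances

Fix a positive probability vector $\pi$ with distinct entries. If $\alpha_0>2$, choose it so that $\alpha_0\pi_1>2$. Let
$$P_0=\tfrac12(I+\pi\mathbf 1^\top),\qquad T_0=\lambda I+(1-\lambda)\pi\mathbf 1^\top,\qquad \lambda=\frac r{1+r}.$$
These satisfy (1). Put $u=(\pi_2,-\pi_1,0,\dots,0)^\top/(\pi_1+\pi_2)$, so that $u^\top\pi=0$ and $u_1-u_2=1$. We use three perturbations of $T_0$:

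- **(I)** $T_\tau=T_0+\tau\lambda(e_1-e_2)u^\top$.
- **(II)** $T_\tau=\pi\mathbf 1^\top+(1+\tau)\lambda(I-\pi\mathbf 1^\top)$.
- **(III)** $T_\tau=T_0\big((1-\tau)I+\tau e_1\mathbf 1^\top\big)$.

Each has column sums one, and (I) and (II) fix $\pi$. For small $\tau\ge0$, the matrix $P_\tau=\psi_r(T_\tau)$ is positive and stochastic. It satisfies Condition 1 and (A.1) for a fixed $K$.

In (I), one eigenvalue $\lambda$ becomes $(1+\tau)\lambda$. In (II) and (III), all eigenvalues $\lambda$ become $(1+\tau)\lambda$ and $(1-\tau)\lambda$, respectively. In each case $|\operatorname{tr}P_\tau-\operatorname{tr}P_0|\ge c\tau$.

The trace is invariant under relabeling. For $\tau=C\epsilon$, an $\epsilon$-accurate estimator thus distinguishes $P_\tau$ from $P_0$. We take $\epsilon_0$ small enough that such $\tau$ is admissible.

Merge states 1 and 2 by defining $\ell(1)=\ell(2)=1$ and $\ell(a)=a-1$ for $a\ge3$. For $\beta\in\mathbb R^p$, define
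$$U(\beta)_a=(e_{\ell(a)},\,u_a\beta)\in\mathbb R^{k-1}\times\mathbb R^p .$$
This matrix has rank $k$ when $\beta\ne0$, and its Gram matrix depends only on $\|\beta\|$.

In E.2 and E.3, $\mathbb P_\tau$ denotes the law of the data under family (I), with the exact Dirichlet law, standard Gaussian noise, and means $U(\beta/(1+\tau))$, averaged over $\beta\sim\mathcal N(0,I_p/p)$. Uniformly in $p$, with probability at least $0.99$, $\|\beta\|$ lies in a fixed compact subset of $(0,\infty)$. The model then lies in $\mathcal G(K)$ for a fixed $K$. An $\epsilon$-accurate estimator therefore forces
$$\operatorname{TV}(\mathbb P_0,\mathbb P_\tau)\ge0.48\qquad\text{at }\tau=C\epsilon. \tag{9}$$

Family (I) preserves the sum of the first two rows of $T_0$. So the joint law of the initial states $s_i$ and the merged states $\ell(h_i)$ does not depend on $\tau$. We may reveal these variables and bound the conditional total variation. Once the merged states are revealed, the first $k-1$ coordinates carry no further information.

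Index all observations by $i\le M$. Put $z_i=u_{h_i}/(1+\tau)\in(-1,1)$ and $Z=(z_i)_{i\le M}$. Given $Z$, the last $p$ coordinates form $p$ independent vectors with law $\mathcal N(0,S_Z)$, where
$$S_Z=I_M+ZZ^\top/p .$$
Call their joint density $f_Z$. A Gaussian integral gives
$$\int\frac{f_{Z'}f_{Z''}}{f_Z}=\det\!\Big(I-S_Z^{-1}(S_{Z'}-S_Z)S_Z^{-1}(S_{Z''}-S_Z)\Big)^{-p/2}, \tag{10}$$
provided both covariance differences have norm less than one.

### E.2 The term $m/n^2$

We use the second-moment method for spiked covariance models, as in [16]. Suppose $Nn^2\le p/100$, and reveal only the merged states.

We first check that each $z_i$ has conditional mean zero. Let $\pi^{\rm mer}$ be $\pi^{(0)}$ with its first two entries added together. Given $\pi^{(0)}$, the law of a merged state depends only on $\pi^{\rm mer}$, and
$$\mathbb E[z_i\mid\pi^{(0)}]=\frac{u^\top T_\tau\pi^{(0)}}{1+\tau}=\lambda u^\top\pi^{(0)} .$$
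Under the Dirichlet law, $\pi^{(0)}_1/(\pi^{(0)}_1+\pi^{(0)}_2)$ is independent of $\pi^{\rm mer}$ and has mean $\pi_1/(\pi_1+\pi_2)$. Hence $\mathbb E[u^\top\pi^{(0)}\mid\pi^{\rm mer}]=0$. It follows that $z_i$ is orthogonal to every function of the other merged states. Since $z_i=0$ unless $\ell(h_i)=1$, the claim follows.

The sets remain independent after conditioning. For conditionally independent copies $Z',Z''$, the inner product $R=\langle Z',Z''\rangle$ is thus a sum of $N$ independent centered terms in $[-n,n]$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $Nn^2$. Also $|R|\le M\le p/100$. Applying (10) with $Z=0$,
$$1+\chi^2(\mathbb Ef_{Z'}\,\|\,f_0)=\mathbb E(1-R^2/p^2)^{-p/2}\le\mathbb Ee^{R^2/p}\le(1-2Nn^2/p)^{-1/2}<1.011 .$$
So both conditional laws are within $0.06$ of $f_0$ in total variation. This contradicts (9), and therefore $Nn^2>p/100$.

### E.3 The terms $1/(n\epsilon^2)$ and $(m/\epsilon)^{2/3}/n$

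Now reveal the initial states as well. The $z_i$ become independent. If $\ell(h_i)\ne1$, then $z_i=0$. Otherwise, with $b=s_i$, the variable $z_i$ takes the value $u_a/(1+\tau)$ with probability
$$\frac{(T_\tau)_{ab}}{(T_0)_{1b}+(T_0)_{2b}},\qquad a=1,2.$$
These probabilities are bounded away from zero and are affine in $\tau$ with bounded slope. Since $u^\top T_\tau=(1+\tau)\lambda u^\top$, *the conditional mean of $z_i$ does not depend on $\tau$.*

Even if $\beta$ and all the $h_i$ are added to the data, the Kullback–Leibler divergence is at most $CM\tau^2(1+\mathbb E\|\beta\|^2)$. Pinsker's inequality and (9) give
$$M\ge c/\epsilon^2. \tag{11}$$
In high dimensions the following bound is stronger.

**Lemma 3.** *There is a constant $p_0$ such that, if $p\ge p_0$ and $M\le p$, then for all small $\tau$,*
$$\operatorname{TV}(\mathbb P_0,\mathbb P_\tau)\le C\tau\big(1+M^{3/2}/p\big).$$

*Proof.* We bound the $L^1$ norm of the derivative in $\tau$ of the conditional density $\mathbb E_\tau f_Z$.

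*Step 1: reduction to changes in one coordinate.* Define the linear functional
$$\Lambda_iF=\frac d{d\tau}\mathbb E_\tau F(z_i).$$
It is a combination, with bounded coefficients, of the values of $F$ and $F'$ at two points of $(-1,1)$. It annihilates affine functions, because the mean of $z_i$ is constant in $\tau$.

Let $Z^{i\to z}$ be $Z$ with its $i$-th entry replaced by $z$, and put
$$\mathcal D_Z=\sum_i\Lambda_i\big[z\mapsto f_{Z^{i\to z}}\big].$$
By independence and the product rule, $\frac d{d\tau}\mathbb E_\tau f_Z=\mathbb E_\tau\mathcal D_Z$. By Cauchy–Schwarz, $\|\mathcal D_Z\|_1^2\le\int\mathcal D_Z^2/f_Z$. It therefore suffices to show, for every $Z\in[-1,1]^M$, that
$$\int\frac{\mathcal D_Z^2}{f_Z}\le C\Big(1+\frac{M^3}{p^2}\Big). \tag{12}$$

The left side equals $\sum_{i,j}(\Lambda_i\otimes\Lambda_j)\mathcal K_{ij}$, where
$$\mathcal K_{ij}(\delta,\delta')=\int\frac{f_{Z+\delta e_i}\,f_{Z+\delta'e_j}}{f_Z},\qquad|\delta|,|\delta'|\le2 .$$
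Here the functionals act through $\delta=z-z_i$ and $\delta'=z'-z_j$. The covariance differences have norm $O(\sqrt M/p)$, which is at most $1/2$ for large $p_0$. This justifies both (10) and differentiation under the integral.

*Step 2: an exact formula.* We have
$$S_{Z+\delta e_i}-S_Z=\frac\delta p\,(e_ia^\top+ae_i^\top),\qquad a=Z+\tfrac\delta2e_i,$$
and likewise for $j$, with $a'=Z+\frac{\delta'}2e_j$. Write $[x,y]=x^\top S_Z^{-1}y$, and set
$$G=\begin{pmatrix}[e_i,e_j]&[e_i,a']\\ [a,e_j]&[a,a']\end{pmatrix}.$$
Sylvester's identity reduces (10) to a $2\times2$ determinant. The result is $\mathcal K_{ij}=(1-2X/p)^{-p/2}$, where
$$X=\frac{\delta\delta'}p\,(G_{11}G_{22}+G_{12}G_{21})-\frac{(\delta\delta')^2}{2p^3}(\det G)^2 .$$

We estimate this expression for complex $|\delta|,|\delta'|\le3$. Since $S_Z^{-1}=I-ZZ^\top/(p+\|Z\|^2)$,
$$[e_i,e_j]=\mathbb 1\{i=j\}+O(1/p),\qquad |[e_i,Z]|\le1,\qquad 0\le[Z,Z]\le M .$$
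In particular $X=O(1)$. For large $p_0$, the function $\mathcal K_{ij}$ is therefore analytic on this polydisc, and $\mathcal K_{ij}=1+X+O(|X|^2)$.

*Step 3: diagonal terms.* Let $i=j$. The entry $G_{11}\le1$ does not depend on $\delta,\delta'$. Also $G_{12},G_{21}=O(1)$, $G_{22}=[Z,Z]+O(1)$, and $\det G=O(M)$. Hence $X=\kappa_{ii}\delta\delta'+O(1/p)$, with $\kappa_{ii}$ constant and $|\kappa_{ii}|\le M/p$. This gives
$$\mathcal K_{ii}=1+\kappa_{ii}\delta\delta'+O\big(1/p+M^2/p^2\big).$$

*Step 4: off-diagonal terms.* Let $i\ne j$. Now $G_{11}=O(1/p)$, again independent of $\delta,\delta'$, and
$$G_{12}=[e_i,Z]+O(1/p),\quad G_{21}=[Z,e_j]+O(1/p),\quad G_{22}=[Z,Z]+O(1).$$
Since $M\le p$, the sum $G_{11}G_{22}+G_{12}G_{21}$ is a bounded constant plus $O(1/p)$, and $\det G=O(1)$. Hence, with a constant $\kappa_{ij}=O(1/p)$,
$$\mathcal K_{ij}=1+\kappa_{ij}\delta\delta'+O(1/p^2).$$

*Step 5: summation.* In both cases $\Lambda_i\otimes\Lambda_j$ annihilates $1+\kappa_{ij}\delta\delta'$. By Cauchy's estimates, the bounds on the remainders also hold for their first and mixed derivatives on $|\delta|,|\delta'|\le2$. Therefore
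$$\int\frac{\mathcal D_Z^2}{f_Z}\le CM\Big(\frac1p+\frac{M^2}{p^2}\Big)+C\frac{M^2}{p^2}.$$
This implies (12). Integrating over $\tau$ proves the lemma. ∎

If $p\ge p_0$ and $M\le p$, then Lemma 3 and (9) give $M^{3/2}/p\ge c/\epsilon$, once $\epsilon_0$ is small. If $M>p$, then (11) gives $M^3\ge cp^2/\epsilon^2$. If $p<p_0$, the same conclusion follows directly from (11). In every case $M\ge c(p/\epsilon)^{2/3}$. Together with (11) and E.2, this proves part (a).

### E.4 The term $1/\epsilon^2$

Fix $U=U(\beta)$ for a unit vector $\beta$, with standard Gaussian noise. In both constructions below, the hidden states of a set have law $T_0\vartheta$ for a random probability vector $\vartheta$. At $\tau=0$, its law is $\mathcal Q=\mathrm{Dirichlet}(\alpha_0\pi)$.

We show that the law of $\vartheta$ moves by $O(\tau)$ in Hellinger distance. The laws of the data then differ by $O(\tau\sqrt N)$ in total variation, for every $n$. This forces $N\ge c/\epsilon^2$, which together with (a) proves (b).

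*The class $\mathcal M(K)$.* Use family (II). Consider the polynomials of degree at most three on the hyperplane $\{\mathbf 1^\top x=1\}$, with the $L^2(\mathcal Q)$ inner product. The functional
$$F\mapsto\mathbb E_{\mathcal Q}F\big(\pi+(1+\tau)(\vartheta-\pi)\big)-\mathbb E_{\mathcal Q}F(\vartheta)$$
has norm $O(\tau)$ on this finite-dimensional space. It is represented by a polynomial $q_\tau$ with $\mathbb E_{\mathcal Q}q_\tau=0$ and $|q_\tau|\le C\tau$ on the simplex.

Draw $\vartheta$ from the probability measure $(1+q_\tau)\mathcal Q$, and set $\pi^{(0)}=\pi+(\vartheta-\pi)/(1+\tau)$. This is a probability vector. By the definition of $q_\tau$, its moments up to order three are those of $\mathcal Q$, so the model lies in $\mathcal M(K)$. Moreover $T_\tau\pi^{(0)}=T_0\vartheta$, and $(1+q_\tau)\mathcal Q$ is within $O(\tau)$ of $\mathcal Q$ in Hellinger distance.

*The class $\mathcal G(K)$, with $\alpha_0>2$.* Use family (III). Its stationary distribution satisfies $\pi(\tau)=\pi+O(\tau)$. Draw $\pi^{(0)}\sim\mathrm{Dirichlet}(\alpha_0\pi(\tau))$, and set $\vartheta=(1-\tau)\pi^{(0)}+\tau e_1$.

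The Dirichlet laws form a smooth exponential family, so replacing the law of $\pi^{(0)}$ by $\mathcal Q$ costs $O(\tau)$ in Hellinger distance. The map $\pi^{(0)}\mapsto\vartheta$ fixes the ratios $\pi^{(0)}_b/(1-\pi^{(0)}_1)$ for $b\ge2$, which are independent of $\pi^{(0)}_1$. It translates $y=\log(1-\pi^{(0)}_1)$ by $\log(1-\tau)$.

With $\alpha_1=\alpha_0\pi_1$, the square root of the density of $y$ is proportional to
$$e^{(\alpha_0-\alpha_1)y/2}(1-e^y)^{(\alpha_1-1)/2}\,\mathbb 1\{y<0\}.$$
Since $\alpha_1>2$, this function is absolutely continuous and has a square-integrable derivative. The translation therefore moves it by $O(\tau)$ in $L^2$, as required.

### E.5 The state means

Keep $P=P_0$. By a volume argument, the ball of radius $6\epsilon$ about a unit vector of $\mathbb R^p$ contains $2^p$ points $\beta$ at mutual distance at least $3\epsilon$.

Since $\|u\|\ge1/\sqrt2$, the corresponding matrices $U(\beta)$ are more than $2\epsilon$ apart. For small $\epsilon_0$ this remains true under relabeling, because distinct columns are a constant distance apart.

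Even with the hidden states revealed, the pairwise Kullback–Leibler divergences are at most $72M\epsilon^2$. Fano's inequality gives
$$72M\epsilon^2\ge(3p/4-1)\log2 .$$
For $m>k$ we have $p\ge2$, so $M\ge cm/\epsilon^2$. This proves (c). ∎
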